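\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cc}{\mathfrak c}
\newcommand{\bH}{\mathfrak b_H}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\begin{document}
\title[A Sharp Oracle Inequality for the Stationary Density of a fDE]{A Sharp and Calibration-Free Oracle Inequality for Projection Estimators of the Stationary Density of a Fractional Differential Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We select the dimension of a projection estimator of the stationary density of a differential equation with additive fractional noise, observed $n$ times with step $\Delta_n\le 1$. The penalty is half the squared distance between the estimators computed on the two halves of the record. It involves neither the Hurst index $H$ nor a constant to calibrate. For every $H\in(0,1)$ and in every space dimension, we prove an oracle inequality with leading constant $1$ for the root mean integrated squared error. The oracle minimizes the true loss path by path, and the remainder is of order $(n\Delta_n)^{-\min(1/2,1-H)}$. If no model contains the density and the estimation domain is large enough, the ratio of the risk to that of the oracle tends to $1$, whatever the sampling frequency.
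\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{sec_intro}
Let $X$ be the stationary solution of the fractional differential equation (fDE)
\begin{equation}\label{fde}
X_t=X_0+\int_0^t b(X_s)ds+\sigma B_t,
\end{equation}
in which $B$ is a $d$-dimensional fractional Brownian motion with Hurst index $H\in(0,1)$, $\sigma$ is an invertible matrix and $b:\R^d\to\R^d$ is dissipative in the sense of Section \ref{sec_prelim}. The process is observed at the times $t_i=i\Delta_n$, $1\le i\le n$, where $\Delta_n\in(0,1]$ and $T:=n\Delta_n\ge 8$. The aim is to estimate the density $f$ of $X_0$ on a Borel set $I\subset\R^d$. We write
\[
f_I:=f\mathbf 1_I,\qquad \bH:=1\wedge(2-2H),\qquad v_n:=T^{-\bH}.
\]

Statistical work on (\ref{fde}) first concentrated on the drift; see Comte and Marie \cite{CM19}, Panloup, Tindel and Varvenne \cite{PTV20} and their references. Bertin, Klutchnikoff, Panloup and Varvenne \cite{BKPV20} estimate $f$ by a kernel method with a Goldenshluger-Lepski bandwidth, using a concentration inequality for Lipschitz functionals of the sample. From the same inequality, Marie \cite{MARIE21} obtains in dimension one a penalized projection estimator whose risk is at most a constant times
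\begin{equation}\label{marie}
\min_{m\,:\,mL(m)v_n\le 1}\left\{\|f_m-f_I\|^2+\mathfrak K(m+1)L(m)v_n\right\}+v_n.
\end{equation}
Here $f_m$ is the projection of $f_I$ on the span of $m$ orthonormal functions, and $L(m)$ is the sum of their squared Lipschitz constants. The constant $\mathfrak K$ has to exceed a threshold depending on the unknown $b$, $\sigma$ and $H$. For the trigonometric basis, the penalty is of order $m^4v_n$.

Amorino, Nualart, Panloup and Sieber \cite{ANPS24} allow the drift to be slightly expansive on a compact set. They reduce the bound on the pointwise variance of a kernel estimator of bandwidth $h$ to $h^{-2d}v_n$, up to a factor $T^\varepsilon$ when $H>1/2$ and with a further gain when $H<1/2$. (We quote the first version of their paper. We understand that a revised version adds discrete observations and a bandwidth selection rule.) Pag\`es and Panloup \cite{PP26} study the related problem of the Wasserstein convergence of the occupation measure. The selection rules of \cite{BKPV20,MARIE21} are built on an upper bound on the variance, and their oracle inequalities refer to this bound and not to the actual error of the estimators.

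For independent data, much more is known. Stone \cite{STONE84} proved that cross-validation is asymptotically as good as the best bandwidth. Arlot and Lerasle \cite{AL16} proved oracle inequalities with leading constant close to $1$ for the $V$-fold penalties of Arlot \cite{ARLOT08}, which amount to the corrected cross-validation of Burman \cite{BURMAN89}. Lerasle \cite{LERASLE11} obtained such inequalities for block-resampling penalties and estimators built on half of the data, for sequences with summable $\beta$- or $\tau$-mixing coefficients. Bandwidth choice for functions of long-memory Gaussian sequences is studied by Hall, Lahiri and Truong \cite{HLT95} and Claeskens and Hall \cite{CH02}. These results do not cover (\ref{fde}): the solution is in general not Gaussian, it has long memory when $H>1/2$, and $\Delta_n$ may tend to $0$ arbitrarily fast.

Let $\varphi_1,\varphi_2,\dots$ be a finite or infinite orthonormal family of $\mathbb L^2(I)$, and let $\mathcal S_m$ be the span of its first $m$ elements. Set $q:=0$ if $d=1$ and $q:=\lceil1/\Delta_n\rceil$ if $d\ge2$, and split the record into
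\[
\mathcal I_1:=\{1,\dots,N\},\quad\mathcal I_2:=\{N+q+1,\dots,2N+q\},\quad\textrm{where }N:=\lfloor(n-q)/2\rfloor\ge n/4.
\]
The estimators under study are
\[
\widehat f_m:=\frac{\widehat f_{1,m}+\widehat f_{2,m}}2,\qquad
\widehat f_{k,m}:=\sum_{j=1}^m\Big(\frac1N\sum_{i\in\mathcal I_k}\varphi_j(X_{t_i})\Big)\varphi_j.
\]
For $d=1$ and $n$ even, $\widehat f_m$ is exactly the estimator of \cite{MARIE21}. For $d\ge2$, about one unit of time is left out in the middle. We choose the dimension with the two-fold penalty:
\begin{equation}\label{selection}
\widehat m\in\arg\min_{1\le m\le M}\{-\|\widehat f_m\|^2+{\rm pen}(m)\},\qquad
{\rm pen}(m):=\frac12\|\widehat f_{1,m}-\widehat f_{2,m}\|^2.
\end{equation}
One can take $M=n$ for the usual bases. Our main result, Theorem \ref{oracle}, implies that
\begin{equation}\label{sharp}
\E(\|\widehat f_{\widehat m}-f_I\|^2)^{1/2}\le
\E\Big(\min_{1\le m\le M}\|\widehat f_m-f_I\|^2\Big)^{1/2}+\cc\,v_n^{1/2}.
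\end{equation}
Compared with (\ref{marie}), the benchmark is the smallest true loss, the leading constant is $1$, the rule uses no unknown quantity, the basis needs no regularity, and $d$ is arbitrary. The remainder has the same order, with no logarithmic factor. In dimension one, (\ref{sharp}) allows one to replace the term $\mathfrak K(m+1)L(m)v_n$ of (\ref{marie}) by $m/n$, as for independent data. Theorem \ref{optimality} then removes the remainder asymptotically, even when the risk of the oracle is itself of order $v_n$.

Section \ref{sec_prelim} studies the conditional densities of $X$ given the past of the noise. Section \ref{sec_risk} bounds the risk of $\widehat f_m$. The oracle inequality is proved in Section \ref{sec_selection}, and asymptotic optimality in Section \ref{sec_optimality}.

\medskip\noindent
\textbf{Notations:}
\begin{enumerate}
\item $\langle.,.\rangle$ and $\|.\|$ are the scalar product and the norm of $\mathbb L^2:=\mathbb L^2(\R^d)$. Functions on $I$ are extended by $0$. For a random variable, $\|Z\|_\rho:=\E(|Z|^\rho)^{1/\rho}$.
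\item $|.|$ is the Euclidean norm or the associated operator norm, $x\cdot y$ is the Euclidean scalar product, and $(e_j)$ is the canonical basis of $\R^d$.
\item $\alpha:=H-1/2$. We put $\beta:=3/2-H$ if $H\ne1/2$, and $\beta:=2$ if $H=1/2$. Thus $\beta>1/2$, $\beta\neq 1$ and $v_n=T^{1-2(\beta\wedge1)}$.
\item $\cc$ is a positive constant which may change from line to line. It depends only on $d$, $H$, $\sigma$ and the constants in Assumptions \ref{ass_b} and \ref{ass_M}.
\end{enumerate}

\section{Preliminaries: conditional densities of the stationary solution}\label{sec_prelim}
This section shows that the density of $X_t$ given the past is bounded, and measures its sensitivity to the remote past. Both facts come from one integration by parts formula.

\begin{assumption}\label{ass_b}
The map $b$ is of class $C^1$, and there are $\mathfrak l,\mathfrak m>0$ and $\mathfrak r\ge0$ such that, for all $x,y\in\R^d$,
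\[
|Db(x)|\le\mathfrak l\quad\textrm{and}\quad
y\cdot Db(x)y\le(\lambda\mathbf 1_{|x|\le\mathfrak r}-\mathfrak m\mathbf 1_{|x|>\mathfrak r})|y|^2,
\]
where $\lambda=\lambda(d,H,\sigma,\mathfrak l,\mathfrak m,\mathfrak r)>0$ is the constant defined in Lemma \ref{density}.
\end{assumption}

\begin{example}
The drifts of \cite{MARIE21}, for which $d=1$, $b'$ is bounded and $b'\le-\mathfrak m$, satisfy Assumption \ref{ass_b}. This includes the fractional Ornstein-Uhlenbeck process. As in \cite{ANPS24}, potentials with several shallow wells are also allowed.
\end{example}

We use the Mandelbrot-Van Ness representation
\[
B_t=c_H\int_\R((t-u)_+^\alpha-(-u)_+^\alpha)dW_u,\qquad t\in\R,
\]
where $W$ is a two-sided Brownian motion and $x_+^\alpha:=x^\alpha\mathbf 1_{x>0}$. Let $\F_t$ be the completed $\sigma$-field generated by the increments of $W$ before time $t$. Until the end of the proof of Lemma \ref{density}, $X$ denotes any adapted solution of $dX_t=b(X_t)dt+\sigma dB_t$ on a half-line. Put $A_t:=Db(X_t)$, and define $J$ by $\partial_tJ(t,s)=A_tJ(t,s)$ and $J(s,s)={\rm Id}$.

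Given $\F_s$, the variable $X_t$ is a $C^1$ function, with bounded derivative, of the continuous Gaussian path $(\int_s^r(r-u)^\alpha dW_u)_{r\in[s,t]}$. Its Malliavin derivative solves
\begin{equation}\label{derivative}
D_uX_t=c_H(t-u)^\alpha\sigma+\int_u^tA_rD_uX_rdr,\qquad s<u<t.
\end{equation}
For $g\in C^1$ with bounded gradient, the Clark-Ocone formula (see \cite{NUALART06}, Section 1.3) reads
\begin{equation}\label{clark}
g(X_t)=\E(g(X_t)|\F_s)+\sum_{j=1}^d\int_s^t\E(\nabla g(X_t)\cdot D_uX_te_j|\F_u)dW_u^j.
\end{equation}
By It\^o's isometry, every adapted square integrable process $h$ then satisfies
\begin{equation}\label{duality}
\E\Big(g(X_t)\int_s^th_u\cdot dW_u\Big|\F_s\Big)=\E(\nabla g(X_t)\cdot Y_t^h|\F_s),
\end{equation}
where $Y_r^h:=\int_s^rD_uX_rh_udu$ is the solution of
\[
Y_r^h=\int_s^rA_uY_u^hdu+c_H\sigma\int_s^r(r-u)^\alpha h_udu.
\]
The next lemma is a formula of Bismut-Driver type; see Wang \cite{WANG12}, and Fan \cite{FAN13} for fractional noise. The control is taken in feedback form, so that no H\"older regularity of $Db$ is needed when $H>1/2$.

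\begin{lemma}\label{ibp}
Suppose that $b\in C^1$ and $|Db|\le\mathfrak l$. Let $\tau:=t-s\in(0,1]$, and let $Y$ be an adapted $\R^d$-valued process with $C^1$ paths on $[s,t]$ such that
\[
|Y_s|+\tau\sup_{r\in[s,t]}|Y_r'-A_rY_r|\le K,
\]
where $K$ is $\F_s$-measurable and square integrable. Then there is an adapted process $h$ such that $Y_t^h=Y_t$ and
\[
|h_r|\le\cc K\tau^{-1}((r-s)^{-\alpha}+(t-r)^{-\alpha}),\qquad s<r<t.
\]
In particular, $\int_s^t|h_r|^2dr\le\cc K^2\tau^{-2H}$. The constant depends only on $H$, $\sigma$ and $\mathfrak l$.
\end{lemma}

\begin{proof}
Put $a:=Y'-AY$ and, for $r\in[s,t)$,
\[
Z_r:=\frac{(t-r)^2}{\tau^2}J(r,s)Y_s+\int_s^r\frac{(t-r)^2}{(t-x)^2}J(r,x)a_xdx,\qquad\phi_r:=\frac{2Z_r}{t-r}.
\]
Then $Z_s=Y_s$ and $Z'=AZ+a-\phi$. Since $|J(r,x)|\le e^{\mathfrak l}$, we get successively
\[
|Z_r|\le\cc K\frac{t-r}\tau,\qquad|\phi_r|+|Z_r'|\le\cc\frac K\tau,\qquad|\phi_r'|\le\cc\frac K{\tau(t-r)}.
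\]
With $c_H':=c_H\Gamma(1+\alpha)\Gamma(1-\alpha)$, define
\[
h_r:=\frac{\sigma^{-1}}{c_H'}\Big((r-s)^{-\alpha}\phi_s+\int_s^r(r-x)^{-\alpha}\phi_x'dx\Big).
\]
The identity $c_H\int_x^r(r-u)^\alpha(u-x)^{-\alpha}du=c_H'(r-x)$ gives
\[
c_H\sigma\int_s^r(r-u)^\alpha h_udu=(r-s)\phi_s+\int_s^r(r-x)\phi_x'dx=\int_s^r\phi_xdx.
\]
The integral $\int_s^r(r-x)^{-\alpha}(t-x)^{-1}dx$ is at most $\cc(t-r)^{-\alpha}$ if $\alpha>0$, and at most $\cc(r-s)^{-\alpha}$ if $\alpha<0$. If $\alpha=0$, then $h=\sigma^{-1}\phi/c_H'$. This proves the bound on $h$. Finally, $Y-Z$ vanishes at $s$ and $(Y-Z)'=A(Y-Z)+\phi$. Hence $Y^h=Y-Z$, and $Z_r\to0$ as $r\to t$.
\end{proof}

In the following lemma, (1) is obtained by Malliavin's classical criterion; related density bounds are in Li, Panloup and Sieber \cite{LPS23}. The idea of deducing (3) from (2) is due to Li and Sieber \cite{LS22}.

\begin{lemma}\label{density}
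Suppose that $b\in C^1$ and $|Db|\le\mathfrak l$.
\begin{enumerate}
\item For $s<t$, the law of $X_t$ given $\F_s$ has a density $p_{s,t}$, and almost surely
\[
\|p_{s,t}\|^2\le\|p_{s,t}\|_\infty\le\cc(1\vee(t-s)^{-dH}).
\]
\item There is $\mathfrak p=\mathfrak p(d,H,\sigma,\mathfrak l,\mathfrak r)>0$ such that $\mathbb P(|X_t|>\mathfrak r|\F_{t-1/2})\ge\mathfrak p$.
\item If Assumption \ref{ass_b} holds with $\lambda:=\mathfrak p(1-e^{-\mathfrak m})/4$, then
\[
\E(|J(t,s)|^2|\F_s)\le\cc e^{-2\lambda(t-s)},\qquad s\le t.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau=t-s\le1$, and let $\pi$ be the law of $X_t$ given $\F_s$. Lemma \ref{ibp} with $Y\equiv e_j$ and (\ref{duality}) give
\begin{equation}\label{score}
\int\partial_jg\,d\pi=\E(g(X_t)\Theta_j|\F_s),
\end{equation}
where $\Theta_j$ is a stochastic integral over $[s,t]$ with quadratic variation at most $\cc\tau^{-2H}$. So $\tau^H\Theta_j$ is conditionally sub-Gaussian, with a deterministic constant.

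(1) Put $\kappa:=d+1$ and $\kappa':=\kappa/d$. By H\"older's inequality and separability, almost surely,
\[
\Big|\int\partial_jg\,d\pi\Big|\le\cc\tau^{-H}\|g\|_{\mathbb L^{\kappa'}(\pi)}
\]
for every $g\in C^1$ vanishing at infinity together with its gradient. By Jensen's inequality, the same holds for the convolution $\pi_\varepsilon$ of $\pi$ with a Gaussian density of variance $\varepsilon$. By duality, $\int|\nabla\log\pi_\varepsilon|^\kappa\pi_\varepsilon\le\cc\tau^{-\kappa H}$. Thus $w:=\pi_\varepsilon^{1/\kappa}$ satisfies $\|w\|_{\mathbb L^\kappa}=1$ and $\|\nabla w\|_{\mathbb L^\kappa}\le\cc\tau^{-H}$. The Gagliardo-Nirenberg inequality
$\|w\|_\infty\le\cc\|\nabla w\|_{\mathbb L^\kappa}^{d/\kappa}\|w\|_{\mathbb L^\kappa}^{1-d/\kappa}$
yields $\pi_\varepsilon\le\cc\tau^{-dH}$, and we let $\varepsilon\to0$. For $t-s>1$, condition first on $\F_{t-1}$.

(2) Take $\tau=1/2$. Let $\chi:\R^d\to[0,1]$ be smooth, with $\chi(x)=0$ for $|x|\le\mathfrak r$ and $\chi(x)=1$ for $|x|\ge\mathfrak r+1$. Put $F(\theta):=\int\chi(x+\theta e_1)\pi(dx)$. Splitting (\ref{score}) according to whether $|\Theta_1|\le y$, we get $|F'|\le yF+\cc e^{-y}$ for all $y\ge0$. With $y=\log(e/F)$, this shows that $\log\log(e/F)$ is Lipschitz, with a deterministic constant, on any interval where $F>0$. If $\pi(|x|>\mathfrak r)<1/2$, then $F(2\mathfrak r+1)\ge1/2$. So $F(0)$ is bounded below by a positive constant, and $\pi(|x|>\mathfrak r)\ge F(0)$.

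(3) The variable $S:=2\int_{s+1/2}^{s+1}\mathbf 1_{|X_r|>\mathfrak r}dr$ belongs to $[0,1]$, and $\E(S|\F_s)\ge\mathfrak p$. By Gronwall's lemma and convexity,
\[
|J(s+1,s)|^2\le e^{2\lambda-\mathfrak mS}\le e^{2\lambda}(1-(1-e^{-\mathfrak m})S).
\]
Hence $\E(|J(s+1,s)|^2|\F_s)\le e^{2\lambda}(1-4\lambda)\le e^{-2\lambda}$, and it remains to iterate.
\end{proof}

From now on, Assumption \ref{ass_b} is in force. Since $J$ is the derivative of the flow, Lemma \ref{density}(3) shows that the solution started from $0$ at time $s$ converges in quadratic mean, exponentially fast, as $s\to-\infty$. The limit $(X_t)_{t\in\R}$ is an adapted solution, jointly stationary with the increments of $W$. It is the stationary solution of (\ref{fde}), which is unique in law (Hairer \cite{HAIRER05}) and has Gaussian tails (\cite{LPS23}, Theorem 1.1). Its density $f=\E(p_{-1,0})$ is bounded by $\cc$, so that $f\in\mathbb L^2$.

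For $\tau\in(0,1]$ and an orthogonal projector $Q$ of $\mathbb L^2$, put
\[
\eta(\tau,Q):=\tau^{\bH}+\E(\|Qp_{-\tau,0}\|^2)\le\cc\tau^{-dH}.
\]

\begin{proposition}\label{representation}
For every $t$, there are $\mathbb L^2$-valued predictable processes $G^j_{.,t}$ such that
\[
p_{t-1,t}=f+\sum_{j=1}^d\int_{-\infty}^{t-1}G^j_{u,t}dW_u^j
\]
and, for almost every $u\le t-1$, every $g\in\mathbb L^2$ and every $(\tau,Q)$ as above,
\begin{enumerate}
\item $\|G^j_{u,t}\|\le\cc(t-u)^{-\beta}$ almost surely,
\item $\E(\langle G^j_{u,t},g\rangle^2)\le\cc(t-u)^{-2\beta}\E(g(X_0)^2)$,
\item $\E(\|QG^j_{u,t}\|^2)\le\cc(t-u)^{-2\beta}\eta(\tau,Q)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $p_{t-1,t}$ is bounded in $\mathbb L^2$ and has mean $f$, the processes $G^j$ exist by It\^o's representation theorem. By (\ref{clark}), for almost every $u$,
\[
\langle G^j_{u,t},g\rangle=\E(\nabla g(X_t)\cdot Y_t|\F_u),\qquad Y_r:=D_uX_re_j,
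\]
for all $g$ in a countable subset of $C_c^1$ which is dense in $\mathbb L^2$. By (\ref{derivative}), $|Y_{u+1/2}|\le\cc$ and $Y_r'=A_rY_r+c_H\alpha(r-u)^{\alpha-1}\sigma e_j$ for $r>u$. Put $s:=t-1/2$. Variation of constants and Lemma \ref{density}(3) give
\[
\E(|Y_s|^2|\F_u)^{1/2}\le\cc e^{-\lambda(s-u)}+\cc|\alpha|\int_{u+1/2}^se^{-\lambda(s-r)}(r-u)^{\alpha-1}dr\le\cc(t-u)^{-\beta}.
\]
Apply Lemma \ref{ibp} on $[s,t]$ with $K=|Y_s|+\cc(t-u)^{-\beta}$, and put $\Theta:=\int_s^th_r\cdot dW_r$. By (\ref{duality}),
\[
\langle G^j_{u,t},g\rangle=\E(g(X_t)\Theta|\F_u),\qquad\E(\Theta^2|\F_u)\le\cc(t-u)^{-2\beta}.
\]
Since $\E(g(X_t)^2|\F_u)\le\cc\|g\|^2$, this identity extends to each $g\in\mathbb L^2$. The Cauchy-Schwarz inequality gives (1) and (2).

For $\tau>1/2$, (3) follows from (1). For $\tau\le1/2$, write $\Theta=\Theta'+\Theta''$ with $\Theta'':=\int_{t-\tau}^th_r\cdot dW_r$. The pointwise bound on $h$ gives $\E(\Theta''^2|\F_u)\le\cc\tau^{\bH}(t-u)^{-2\beta}$. As $\Theta'$ is $\F_{t-\tau}$-measurable,
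\[
\|G^j_{u,t}-\E(\Theta'p_{t-\tau,t}|\F_u)\|^2\le\cc\tau^{\bH}(t-u)^{-2\beta}.
\]
Moreover, $\|Q\E(\Theta'p_{t-\tau,t}|\F_u)\|^2\le\cc(t-u)^{-2\beta}\E(\|Qp_{t-\tau,t}\|^2|\F_u)$. Taking expectations proves (3).
\end{proof}

\section{Risk bound on the projection estimators}\label{sec_risk}
This section separates the long memory of the sample from its local fluctuations. The splitting of an empirical process into a martingale and an average of conditional densities was used for linear processes by Wu and Mielniczuk \cite{WM02}. Here it is repeated at each dyadic time scale between $\Delta_n$ and $1$. For $k\in\{1,2\}$, put
\[
\nu_k(g):=\frac1N\sum_{i\in\mathcal I_k}[g(X_{t_i})-\E(g(X_0))],\qquad
\Lambda_k:=\frac1N\sum_{i\in\mathcal I_k}(p_{t_i-1,t_i}-f),
\]
and $\nu:=(\nu_1+\nu_2)/2$.

We shall often use the following fact. Let $a\ge0$ and $r>0$, and suppose that each $Z_i$ is $\F_{t_i-a}$-measurable and centered given $\F_{t_i-a-r}$. Along each residue class modulo $\lceil r/\Delta_n\rceil$, the $Z_i$ are martingale differences. By the inequalities of Burkholder, Minkowski and Cauchy-Schwarz,
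\begin{equation}\label{blocks}
\Big\|\sum_iZ_i\Big\|_\rho^2\le\cc\lceil r/\Delta_n\rceil\sum_i\|Z_i\|_\rho^2,\qquad 2\le\rho\le4.
\end{equation}
For $\rho=2$, the $Z_i$ may take values in a Hilbert space. The inequality also holds conditionally on $\F_s$, for the filtration $(\F_{t\vee s})_t$.

\begin{lemma}\label{long}
Under Assumption \ref{ass_b},
\begin{enumerate}
\item $\|\langle\Lambda_k,g\rangle\|_4^2\le\cc v_n\|g\|^2$ for every $g\in\mathbb L^2$,
\item $\E(\nu_k(g)^2)\le\cc v_n\E(g(X_0)^2)$ for every $g\in\mathbb L^2(f(x)dx)$,
\item $\E(\|Q\Lambda_k\|^2)\le\cc v_n\eta(\tau,Q)$ for every $(\tau,Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Proposition \ref{representation},
\[
\Lambda_k=\sum_{j=1}^d\int_\R\Big(\frac1N\sum_{i\in\mathcal I_k}\mathbf 1_{t_i-u\ge1}G^j_{u,t_i}\Big)dW_u^j.
\]
Put $\psi(u):=N^{-1}\sum_{i\in\mathcal I_k}\mathbf 1_{t_i-u\ge1}(t_i-u)^{-\beta}$. This function vanishes for $u>T$, is at most $|u|^{-\beta}$ for $u<-T$, and satisfies everywhere
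\[
\psi(u)\le\frac1N\sum_{j=0}^{N-1}(1+j\Delta_n)^{-\beta}\le\cc T^{-(\beta\wedge1)}.
\]
Hence $\int\psi^2\le\cc v_n$. By Proposition \ref{representation}(1), the quadratic variation of the stochastic integral $\langle\Lambda_k,g\rangle$ is at most $\cc v_n\|g\|^2$, which proves (1). It\^o's isometry, Minkowski's inequality and Proposition \ref{representation}(3) give (3).

In the same way, Proposition \ref{representation}(2) gives $\E(\langle\Lambda_k,g\rangle^2)\le\cc v_n\E(g(X_0)^2)$ for $g\in\mathbb L^2$. By (\ref{blocks}) with $a=0$ and $r=1$, the second moment of $\nu_k(g)-\langle\Lambda_k,g\rangle$ is at most $\cc T^{-1}\E(g(X_0)^2)$. This proves (2) for $g\in\mathbb L^2$, and the general case follows by density.
\end{proof}

\begin{proposition}\label{risk}
Under Assumption \ref{ass_b}, for every orthonormal family and every $m\ge1$,
\[
\E(\|\widehat f_m-f_I\|^2)\le\|f_m-f_I\|^2+\cc\Big(\frac mn+\frac{\omega(m)}T+v_n\Big),
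\]
where $\omega(m):=1$ if $dH<1$, $\omega(m):=\log^2(2m)$ if $dH=1$, and $\omega(m):=m^{1-1/(dH)}$ if $dH>1$.
\end{proposition}

\begin{proof}
By Pythagoras' theorem, it suffices to bound the second moment of the vector $(\nu_k(\varphi_l))_{l\le m}$. Put $r_j:=2^{-j}$, and let $j_0\ge0$ be the first integer with $r_{j_0}\le\Delta_n$. Then
\begin{align*}
\nu_k(g)={}&\frac1N\sum_{i\in\mathcal I_k}[g(X_{t_i})-\langle p_{t_i-r_{j_0},t_i},g\rangle]+\langle\Lambda_k,g\rangle\\
&+\sum_{j=1}^{j_0}\frac1N\sum_{i\in\mathcal I_k}\langle p_{t_i-r_j,t_i}-p_{t_i-2r_j,t_i},g\rangle.
\end{align*}
Evaluate each term at $\varphi_1,\dots,\varphi_m$, and note that $\sum_{l\le m}\E(\varphi_l(X_0)^2)\le\cc m$. The first term is an average of martingale differences, with second moment at most $\cc m/n$. That of the second term is at most $\cc v_n$, by Lemma \ref{long}(3) with $\tau=1$ and $Q={\rm Id}$. For $1\le j\le j_0$, we have $\lceil r_j/\Delta_n\rceil\le2r_j/\Delta_n$. By (\ref{blocks}), Jensen's inequality and Lemma \ref{density}(1), the $j$-th term of the last sum has second moment at most $\cc T^{-1}r_j(m\wedge r_j^{-dH})$. Finally, splitting the sum at $r_j=m^{-1/(dH)}$,
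\[
\sum_{j\ge1}[r_j(m\wedge r_j^{-dH})]^{1/2}\le\cc\,\omega(m)^{1/2}.
\]
Minkowski's inequality concludes the proof.
\end{proof}

\begin{example}
For $d=1$, the variance term is at most $\cc(m/n+v_n)$, whatever $H$ and the basis. For the trigonometric basis, the bound of \cite{MARIE21} is of order $m^4v_n$. The cost $v_n$ of the memory is thus added to the cost of the dimension, and not multiplied by it.
\end{example}

\section{Model selection}\label{sec_selection}
The quantity $-\|\widehat f_m\|^2$ is the minimum over $\mathcal S_m$ of the usual least squares contrast, so (\ref{selection}) is a penalized least squares rule. Its analysis needs a single condition, on the largest model.

\begin{assumption}\label{ass_M}
There is $\mathfrak A>0$ such that $\sum_{j=1}^M\varphi_j(x)^2\le\mathfrak An$ for every $x\in I$.
\end{assumption}

\begin{example}
The trigonometric, Hermite and Laguerre functions are uniformly bounded, and so are their tensor products. For these bases, Assumption \ref{ass_M} holds with $M=n$.
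\end{example}

The error made by the criterion contains the value of $\nu_2$ at a function computed from the first half of the sample. We therefore need a conditional moment inequality. Its order must exceed $2$, so that no logarithm is lost when maximizing over $m$. Put
\[
\rho:=\frac{4d}{2d-1}\in(2,4],\qquad s_1:=-1,\qquad s_2:=t_N,
\]
and, for $\tau\in(0,1]$ and $k\in\{1,2\}$,
\[
R_k:=\frac1N\sum_{i\in\mathcal I_k}(p_{(t_i-\tau)\vee s_k,t_i}-f),\qquad
\mu_k(g):=\nu_k(g)-\langle R_k,g\rangle.
\]
Theorem \ref{oracle} only uses $\tau=1$. Small values of $\tau$ are needed in Section \ref{sec_optimality}.

\begin{lemma}\label{moments}
Under Assumptions \ref{ass_b} and \ref{ass_M}, for every $g\in\mathcal S_M$ and every $(\tau,Q)$,
\begin{enumerate}
\item $\E(|\mu_k(g)|^\rho|\F_{s_k})^{2/\rho}\le\cc(\tau+\Delta_n)^{1/2}T^{-1}\|g\|^2$,
\item $\E(\|QR_k\|^2)\le\cc(\eta(\tau,Q)v_n+T^{-2})$,
\item $\|\nu_k(g)\|_\rho^2\le\cc v_n\|g\|^2$.
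\end{enumerate}
\end{lemma}

\begin{proof}
Write $s:=s_k$ and $w_i:=1\vee(t_i-s)^{-dH}$. All sums over $i$ are restricted to $\mathcal I_k$. Indices with $t_i-s<1$ occur only when $d=1$ and $k=2$. Therefore
\begin{equation}\label{weights}
\sum_{i\,:\,t_i-s<1}w_i\le\sum_{1\le j<1/\Delta_n}(j\Delta_n)^{-H}\le\frac\cc{\Delta_n}
\quad\textrm{and}\quad\sum_iw_i\le\cc N.
\end{equation}

(1) In this part, expectations and norms of random variables are conditional on $\F_s$. We may assume that $\|g\|=1$. Then $g^2\le\mathfrak An$ and $\E(g(X_{t_i})^2)\le\cc w_i$. Put $r_j:=2^{-j}\tau$, let $j_0\ge0$ be the first integer with $r_{j_0}\le\Delta_n$, and define $g_i(r):=\E(g(X_{t_i})|\F_{(t_i-r)\vee s})$. Then
\[
\mu_k(g)=\sum_{j=0}^{j_0}\frac1N\sum_iZ_{i,j},
\]
where $Z_{i,0}:=g(X_{t_i})-g_i(r_{j_0})$ and $Z_{i,j}:=g_i(r_j)-g_i(2r_j)$ for $j\ge1$. All these variables satisfy $\E(Z_{i,j}^2)\le\cc w_i$.

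Let $j\ge1$. If $t_i-r_j\le s$, then $Z_{i,j}=0$. Otherwise, $|Z_{i,j}|\le\cc r_j^{-dH/2}$ by Lemma \ref{density}(1). Since $d(1-2/\rho)=1/2$,
\[
\|Z_{i,j}\|_\rho^2\le\cc r_j^{-dH(1-2/\rho)}w_i^{2/\rho}\le\cc r_j^{-1/2}w_i.
\]
By (\ref{blocks}) and (\ref{weights}),
\[
\sum_{j=1}^{j_0}\Big\|\frac1N\sum_iZ_{i,j}\Big\|_\rho\le\cc\sum_{j=1}^{j_0}\frac{r_j^{1/4}}{T^{1/2}}\le\cc\frac{\tau^{1/4}}{T^{1/2}}.
\]
The $Z_{i,0}$ are martingale differences and $Z_{i,0}^2\le4\mathfrak An$. If $t_{i'}-t_i\ge1$, then
$\E(Z_{i',0}^2|\F_{t_i})\le\E(g(X_{t_{i'}})^2|\F_{t_i})\le\cc$.
Thus $\sum_{i'\ge i}\E(Z_{i',0}^2|\F_{t_i})\le\cc n/\Delta_n$. By Burkholder's inequality and (\ref{weights}),
\[
\Big\|\sum_iZ_{i,0}\Big\|_4^4\le\cc\sum_i\E\Big(Z_{i,0}^2\sum_{i'\ge i}\E(Z_{i',0}^2|\F_{t_i})\Big)\le\cc\frac{n^2}{\Delta_n}.
\]
As $\rho\le4$, we get $\|N^{-1}\sum_iZ_{i,0}\|_\rho^2\le\cc\Delta_n^{1/2}/T$. This proves (1).

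(2) We have
\[
R_k=\Lambda_k+\frac1N\sum_i(p_{t_i-\tau,t_i}-p_{t_i-1,t_i})+\frac1N\sum_{i\,:\,t_i-s<\tau}(p_{s,t_i}-p_{t_i-\tau,t_i}).
\]
The first term is handled by Lemma \ref{long}(3). By (\ref{blocks}) with $a=\tau$ and $r=1$, the image of the second under $Q$ has second moment at most $\cc T^{-1}\E(\|Qp_{-\tau,0}\|^2)$. In the third term, the $i$-th summand has norm at most $\cc w_i^{1/2}\le\cc w_i$. By (\ref{weights}), the norm of this term is at most $\cc/T$ almost surely.

(3) Take $\tau=1$, so that the second term above vanishes, and combine (1), Lemma \ref{long}(1) and the bound on the third term.
\end{proof}

\begin{lemma}\label{maximal}
Let $0=a_0\le a_1\le\dots\le a_M$, and let $Z_0=0,Z_1,\dots,Z_M$ be random variables such that $\|Z_m-Z_{m'}\|_\rho^2\le\vartheta|a_m-a_{m'}|$ for all $m,m'$. Then, for every $\delta>0$,
\[
\E\Big(\max_{0\le m\le M}(|Z_m|-\delta a_m)\Big)\le\cc\frac\vartheta\delta.
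\]
\end{lemma}

\begin{proof}
Markov's inequality gives $\mathbb P(|Z_m-Z_{m'}|\ge y)\le y^{-\rho}(\vartheta|a_m-a_{m'}|)^{\rho/2}$. Since $\rho/2>1$, Theorem 10.2 of Billingsley \cite{BILLINGSLEY99} states that such a bound passes to the maximum, up to a factor depending only on $\rho$:
\[
\mathbb P\Big(\max_{m\,:\,a_m\le a}|Z_m|\ge y\Big)\le\cc y^{-\rho}(\vartheta a)^{\rho/2},\qquad a,y>0.
\]
Let $x>0$. Sorting the indices according to the interval $[2^jx,2^{j+1}x)$ which contains $x+\delta a_m$, we get
\[
\mathbb P\Big(\max_m(|Z_m|-\delta a_m)>x\Big)
\le\cc\sum_{j\ge0}(2^jx)^{-\rho}\Big(\frac{\vartheta2^{j+1}x}\delta\Big)^{\rho/2}
\le\cc\Big(\frac\vartheta{\delta x}\Big)^{\rho/2}.
\]
Bound the probability by $1$ for $x\le\vartheta/\delta$, and integrate in $x$.
\end{proof}

We can now prove the main result. Write
\[
\ell(m):=\|\widehat f_m-f_I\|^2\quad\textrm{and}\quad\ell^*:=\min_{1\le m\le M}\ell(m).
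\]

\begin{theorem}\label{oracle}
Under Assumptions \ref{ass_b} and \ref{ass_M}, there is a constant $\cc_{\ref{oracle}}$, depending only on $(d,H,\sigma,\mathfrak l,\mathfrak m,\mathfrak r,\mathfrak A)$, such that the dimension selected by (\ref{selection}) satisfies, for every $\varepsilon\in(0,1]$,
\[
\E[(\ell(\widehat m)-(1+\varepsilon)\ell^*)_+]\le\frac{\cc_{\ref{oracle}}}{\varepsilon(n\Delta_n)^{\bH}}.
\]
Consequently,
\[
\E(\|\widehat f_{\widehat m}-f_I\|^2)^{1/2}\le
\E\Big(\min_{1\le m\le M}\|\widehat f_m-f_I\|^2\Big)^{1/2}+\frac{\cc_{\ref{oracle}}^{1/2}}{(n\Delta_n)^{\bH/2}}.
\]
\end{theorem}

\begin{proof}
There are three steps. The first one shows that the criterion equals the loss, up to a term free of $m$, a small fraction of the loss and a remainder. The second one bounds the remainder, and the third one concludes. For later use, the first two steps involve an integer $l\in\{0,\dots,M\}$. The present theorem corresponds to $l=0$.

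\medskip\noindent
\textbf{Step 1.} Put $\xi_{k,m}:=\sum_{j\le m}\nu_k(\varphi_j)\varphi_j$ and $\xi_m:=(\xi_{1,m}+\xi_{2,m})/2$. Then $\widehat f_m=f_m+\xi_m$ and $\ell(m)=\|f_I-f_m\|^2+\|\xi_m\|^2$. Define
\[
U_m:=\langle\xi_{1,m},\xi_{2,m}\rangle=\nu_2(\xi_{1,m}),\qquad V_m:=\nu(f_M-f_m),
\]
with $f_0=\xi_{k,0}=0$. Since ${\rm pen}(m)=2\|\xi_m\|^2-2U_m$,
\begin{align}
-\|\widehat f_m\|^2+{\rm pen}(m)&=\ell(m)-\|f_I\|^2-2\nu(f_m)-2U_m\nonumber\\
&=\ell(m)+E_l(m)+C_l,\label{criterion}
\end{align}
where $E_l(m):=2V_m-2(U_m-U_l)$, and $C_l:=-\|f_I\|^2-2\nu(f_M)-2U_l$ does not depend on $m$. Fix $\delta\in(0,1/32]$ and consider the nonnegative variables
\begin{align*}
\Xi_l'&:=\max_{l\le m\le M}(|V_m|-\delta\|f_M-f_m\|^2),\\
\Xi_l''&:=\max_{l\le m\le M}(|U_m-U_l|-\delta\|\xi_{1,m}-\xi_{1,l}\|^2),
\end{align*}
and $\Xi_l:=\Xi_l'+\Xi_l''$. For $m\ge l$,
\[
\|\xi_{1,m}-\xi_{1,l}\|^2+\|\xi_{2,m}-\xi_{2,l}\|^2=4\|\xi_m-\xi_l\|^2-2(U_m-U_l).
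\]
It follows that $|U_m-U_l|\le4\delta\|\xi_m\|^2+2\delta|U_m-U_l|+\Xi_l''$, and so
\[
|U_m-U_l|\le8\delta\|\xi_m\|^2+2\Xi_l''.
\]
Since also $|V_m|\le\delta\|f_I-f_m\|^2+\Xi_l'$,
\begin{equation}\label{error}
|E_l(m)|\le16\delta\ell(m)+4\Xi_l,\qquad l\le m\le M.
\end{equation}

\noindent
\textbf{Step 2.} Let $Q_l$ be the orthogonal projector on the closed span of $(\varphi_j)_{j>l}$. We claim that, for every $\tau\in(0,1]$,
\begin{equation}\label{remainder}
\E(\Xi_l)\le\frac\cc\delta\Big(\frac{(\tau+\Delta_n)^{1/2}}T+\eta(\tau,Q_l)v_n+\frac1{T^2}\Big).
\end{equation}
Let $g_0=0,g_1,g_2,\dots$ be a finite sequence of $\F_{s_k}$-measurable elements of $Q_l\mathcal S_M$ with orthogonal increments. Then
\[
|\nu_k(g_j)|-\delta\|g_j\|^2\le|\mu_k(g_j)|-\frac\delta2\|g_j\|^2+\frac{\|Q_lR_k\|^2}{2\delta}.
\]
As $\mathcal S_M$ has finite dimension, Lemma \ref{moments}(1) holds almost surely for all $g\in\mathcal S_M$ at once. Hence Lemma \ref{maximal} applies, conditionally on $\F_{s_k}$, to $Z_j=\mu_k(g_j)$ and $a_j=\|g_j\|^2$, with $\vartheta=\cc(\tau+\Delta_n)^{1/2}/T$. Together with Lemma \ref{moments}(2), this bounds $\E(\max_j(|\nu_k(g_j)|-\delta\|g_j\|^2))$ by the right-hand side of (\ref{remainder}).

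For $\Xi_l'$, use the deterministic sequence $g_j=f_M-f_{M-j}$, $0\le j\le M-l$, with $k=1$ and $k=2$. For $\Xi_l''$, use $k=2$ and $g_j=\xi_{1,l+j}-\xi_{1,l}$, which is $\F_{s_2}$-measurable. This proves (\ref{remainder}).

\medskip\noindent
\textbf{Step 3.} Take $l=0$. By (\ref{criterion}), (\ref{error}) and the definition of $\widehat m$,
\[
(1-16\delta)\ell(\widehat m)\le(1+16\delta)\ell^*+8\Xi_0,
\]
and so $\ell(\widehat m)\le(1+64\delta)\ell^*+16\Xi_0$. With $\tau=1$, (\ref{remainder}) gives $\E(\Xi_0)\le\cc v_n/\delta$. The choice $\delta=\varepsilon/64$ proves the first inequality. The second follows with $\varepsilon=1\wedge(\cc_{\ref{oracle}}v_n/\E(\ell^*))^{1/2}$.
\end{proof}

Theorem \ref{oracle} with $\varepsilon=1$ and Proposition \ref{risk} give an explicit bound.

\begin{corollary}\label{explicit}
Under Assumptions \ref{ass_b} and \ref{ass_M},
\[
\E(\|\widehat f_{\widehat m}-f_I\|^2)\le\min_{1\le m\le M}\Big\{2\|f_m-f_I\|^2+\cc\Big(\frac mn+\frac{\omega(m)}{n\Delta_n}\Big)\Big\}+\frac\cc{(n\Delta_n)^{\bH}}.
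\]
The term containing $\omega(m)$ can be dropped when $dH<1$, and in particular when $d=1$.
\end{corollary}

\noindent
\textbf{Remarks:}
\begin{enumerate}
\item Corollary \ref{explicit} contains the bound (\ref{marie}). Indeed, let $I$ be an interval. A function of $\mathcal S_m$ with norm $1$ has Lipschitz constant at most $L(m)^{1/2}$, so it is bounded by $(|I|\wedge1)^{-1/2}+L(m)^{1/2}$. The largest model allowed in (\ref{marie}) has $L(m)\le n$, and therefore satisfies Assumption \ref{ass_M}. Moreover, $m/n\le mv_n$, and $L(m)\ge L(2)>0$ for $m\ge2$.
\item Take $d=1$, the trigonometric basis and $M=n$, and suppose that $\|f_m-f_I\|^2=O(m^{-2s})$. Then (\ref{marie}) gives the rate $v_n^{s/(s+2)}$, whereas Corollary \ref{explicit} gives
\[
n^{-2s/(2s+1)}+v_n,
\]
without knowledge of $s$ or $H$. This is smaller by a power of $T$ for all $s$, $H$ and $\Delta_n$. For frequent enough sampling, the rate is $v_n$. This is the analogue of the parametric rate found in continuous time by Castellana and Leadbetter \cite{CL86}.
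\item For $l=0$, Steps 1 and 3 only use that every model is a subspace of $\mathcal S_M$. If the collection is a union of $K$ nested families of such subspaces, Step 2 applies to each family. Theorem \ref{oracle} then holds with $K\cc_{\ref{oracle}}$ in place of $\cc_{\ref{oracle}}$. Anisotropic tensor product models whose dimensions in each direction are powers of $2$ not exceeding $n$ form at most $(1+\log_2n)^{d-1}$ such families. So they too can be selected by (\ref{selection}).
\end{enumerate}

\section{Asymptotic optimality}\label{sec_optimality}
Theorem \ref{oracle} shows that $\E(\ell(\widehat m))\sim\E(\ell^*)$ when $v_n=o(\E(\ell^*))$. By Proposition \ref{risk}, this condition fails in natural cases, such as high-frequency sampling in dimension one. This section does without it. The equation is now fixed, and $c,C>0$ denote constants which may depend on it, but not on $n$ or $\Delta_n$.

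\begin{assumption}\label{ass_asymptotic}
The family $(\varphi_j)_{j\ge1}$ is an orthonormal basis of $\mathbb L^2(I)$, and $f_I$ belongs to none of the $\mathcal S_m$. The set $I$, the basis and $\mathfrak A$ do not depend on $n$. Finally, $M\to\infty$ and $n\Delta_n\to\infty$ as $n\to\infty$.
\end{assumption}

We first check that the fluctuations of the empirical measure do reach the order $v_n$.

\begin{lemma}\label{lower}
Under Assumption \ref{ass_b}, there is a continuous function $g_0\in\mathbb L^2(f(x)dx)$ such that $\E(\nu(g_0)^2)\ge cv_n$ whenever $T\ge C$.
\end{lemma}

\begin{proof}
\textbf{Case $H>1/2$.} Take $g_0:=e_1\cdot b$ and $h_u:=(u+T)^{-\alpha}\sigma^{-1}e_1/c_H'$ on $(-T,T]$. The variable $\Theta:=\int_{-T}^Th_u\cdot dW_u$ has variance $CT^{2-2H}$. With $s=-T$ in (\ref{duality}), we have $(Y^h)'=AY^h+e_1$, so that $Y_t^h=\int_{-T}^tJ(t,r)e_1dr$. By stationarity, for $t\in[0,T]$,
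\[
\E(A_tY_t^h)=\int_0^{t+T}\E(A_rJ(r,0))e_1dr=\E(J(t+T,0))e_1-e_1.
\]
By (\ref{duality}) and Lemma \ref{density}(3), $\E(g_0(X_t)\Theta)=-1+O(e^{-\lambda T})$, uniformly in $t\in[0,T]$. Thus $|\E(\nu(g_0)\Theta)|\ge1/2$ for large $T$, and the Cauchy-Schwarz inequality gives the result.

\medskip\noindent
\textbf{Case $H\le1/2$.} Here $\beta>1$. Take $g_0(x):=|x|^2$, and put
\[
F:=\Delta_n\sum_{i'\in\mathcal I_1\cup\mathcal I_2}|X_{t_{i'}}|^2.
\]
Fix $\varepsilon\in(0,1]$ with $\varepsilon\mathfrak le^{\mathfrak l}\le1/2$. Let $i\in\mathcal I_1$ be a multiple of $\lceil1/\Delta_n\rceil$, and put $a:=t_i-\varepsilon$. For $\theta\ge0$, let $X^\theta$, $J^\theta$ and $F^\theta$ be obtained by adding the drift $\theta e_1\mathbf 1_{[a,t_i]}$ to $W$. The corresponding Cameron-Martin density is
\[
\mathcal E_i:=\exp(\theta(W_{t_i}^1-W_a^1)-\theta^2\varepsilon/2).
\]
The difference $Y:=X^\theta-X$ vanishes before $a$ and, for $t\ge a$,
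\[
Y_t=\int_a^t(b(X_r^\theta)-b(X_r))dr+\theta z_t,\qquad z_t:=c_H\sigma e_1\int_a^{t_i}(t-u)_+^\alpha du.
\]
On $[a,t_i]$, $|z_t|=c(t-a)^{\alpha+1}$. Gronwall's lemma gives $|Y_t|\le e^{\mathfrak l}\theta|z_t|$ there, and then $|Y_t|\ge\theta|z_t|/2$ by the choice of $\varepsilon$. The interval $[t_i-\varepsilon/2,t_i]$ contains at least $\varepsilon/(2\Delta_n)$ observation times. Hence
\[
\Delta_n\sum_{i'}|Y_{t_{i'}}|^2\ge c\theta^2.
\]
On the other hand, $|\partial_\theta X_t^\theta|\le C$ on $[a,a+2]$. For $t\ge a+2$, we have $|z_t'|\le C(t-a)^{-\beta}$ and
\[
\partial_\theta X_t^\theta=J^\theta(t,a+2)\partial_\theta X_{a+2}^\theta+\int_{a+2}^tJ^\theta(t,r)z_r'dr.
\]
For $r\ge a+2$, the variable $\mathcal E_i$ is $\F_r$-measurable and has mean $1$. So Lemma \ref{density}(3) gives $\E(|J^\theta(t,r)|^2)=\E(\mathcal E_i|J(t,r)|^2)\le Ce^{-2\lambda(t-r)}$, uniformly in $\theta$. Integrating in $\theta$, we obtain $\|Y_t\|_2\le C\theta(1+t-a)^{-\beta}$ for $t\ge a$. Therefore
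\[
{\rm cov}(F,\mathcal E_i)=\E(F^\theta-F)=\Delta_n\sum_{i'}\E(|Y_{t_{i'}}|^2+2X_{t_{i'}}\cdot Y_{t_{i'}})\ge c\theta^2-C\theta.
\]
Fix $\theta$ so that the right-hand side is at least $1$. There are at least $\lfloor T/8\rfloor$ admissible indices $i$. The corresponding $\mathcal E_i$ are independent, with variance $e^{\theta^2\varepsilon}-1$. By Bessel's inequality, ${\rm var}(F)\ge cT$. Since $\nu(g_0)=(F-\E(F))/(2N\Delta_n)$, we get $\E(\nu(g_0)^2)\ge c/T$.
\end{proof}

\begin{theorem}\label{optimality}
Under Assumption \ref{ass_b}, there is $\mathfrak r_0>0$, depending only on $(b,\sigma,H)$, with the following property. If $I$ contains the ball $\{|x|\le\mathfrak r_0\}$, for instance if $I=\R^d$, and if Assumptions \ref{ass_M} and \ref{ass_asymptotic} hold, then
\[
\lim_{n\to\infty}\frac{\E(\|\widehat f_{\widehat m}-f_I\|^2)}{\E\big(\min_{1\le m\le M}\|\widehat f_m-f_I\|^2\big)}=1.
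\]
\end{theorem}

\begin{proof}
The first step discards the models of dimension less than a fixed $l$. The second one bounds the risk of the oracle from below. The third one lets $l$ tend to infinity. We keep the notations of the proof of Theorem \ref{oracle}.

\medskip\noindent
\textbf{Step 1.} Fix $l\ge1$ and $\delta\in(0,1/32]$, and let $n$ be so large that $M\ge l$. Put $\mathfrak d_l:=\|f_I-f_l\|^2>0$ and $\zeta:=(\|\xi_{1,l}\|^2+\|\xi_{2,l}\|^2)^{1/2}$. By Lemma \ref{moments}(3),
\[
\E(\zeta^\rho)=O(v_n^{\rho/2})=o(v_n).
\]
For $m<l$, we have $\ell(m)\ge\mathfrak d_l$ and
\[
|E_l(m)|\le2|V_l|+2\|f\|\zeta+\zeta^2\le3\delta\ell(m)+2\Xi_l+(2\|f\|\zeta+\zeta^2-\delta\mathfrak d_l)_+.
\]
The last term vanishes for small $\zeta$, so it is at most $C_{l,\delta}\zeta^\rho$ for a constant $C_{l,\delta}$ free of $n$. Thus (\ref{error}) holds for all $m\le M$ once $\Xi_l$ is replaced by $\Xi_l+C_{l,\delta}\zeta^\rho$. As in Step 3 of the proof of Theorem \ref{oracle},
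\begin{equation}\label{refined}
\E(\ell(\widehat m))\le(1+64\delta)\E(\ell^*)+16\E(\Xi_l)+o(v_n).
\end{equation}
Moreover, $\ell^*\ge\mathfrak d_l\wedge\|\xi_l\|^2\ge\|\xi_l\|^2-\mathfrak d_l^{1-\rho/2}\zeta^\rho$, whence
\begin{equation}\label{oracle_lower}
\E(\ell^*)\ge\E(\|\xi_l\|^2)-o(v_n).
\end{equation}

\noindent
\textbf{Step 2.} We show that
\begin{equation}\label{orders}
v_n=O(\E(\ell^*))\quad\textrm{and}\quad\Delta_n^{1/2}/T=o(\E(\ell^*)).
\end{equation}
By Lemmas \ref{lower} and \ref{long}(2), the bound $\E(\nu(g)^2)\ge cv_n$ holds, for large $T$, for all $g$ in an open ball of $\mathbb L^2(f(x)dx)$ centered at $g_0$ and independent of $n$. Choose $\mathfrak r_0$ so that $g_0\mathbf 1_{|x|\le\mathfrak r_0}$ lies in this ball. This function belongs to $\mathbb L^2(I)$. Since $f$ is bounded, its projection $g$ on $\mathcal S_l$ also lies in the ball when $l$ is large enough. As $\nu(g)^2\le\|g\|^2\|\xi_l\|^2$, the first claim follows from (\ref{oracle_lower}).

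The second claim follows from the first if $H>1/2$, and also along any subsequence on which $\Delta_n\to0$. It remains to prove that $T\E(\ell^*)\to\infty$ when $H\le1/2$, along any subsequence on which $\Delta_n\ge\tau$ for some fixed $\tau>0$. With this value of $\tau$, $\mu(g):=(\mu_1(g)+\mu_2(g))/2$ is the average of the $2N\le T/\tau$ martingale differences $g(X_{t_i})-\langle p_{t_i-\tau,t_i},g\rangle$. By Bessel's inequality,
\[
\sum_{j\le l}\E(\mu(\varphi_j)^2)\ge\frac\tau T\Big(\sum_{j\le l}\int\varphi_j^2f-\E(\|p_{-\tau,0}\|^2)\Big).
\]
Lemma \ref{moments}(2) gives $\E(\|R_k\|^2)\le\cc\tau^{-dH}/T$. Using $(x+y)^2\ge x^2/2-y^2$ and (\ref{oracle_lower}), we get for every $l$
\[
\liminf T\E(\ell^*)\ge\frac\tau2\sum_{j\le l}\int\varphi_j^2f-\cc\tau^{-dH}.
\]
The series $\sum_{j\ge1}\int\varphi_j^2f$ is the trace of the operator of multiplication by $f$ on $\mathbb L^2(I)$. It is infinite, because $f$ is bounded away from $0$ on a subset of $I$ of positive measure, and the $\mathbb L^2$ space of this subset has infinite dimension. This proves (\ref{orders}).

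\medskip\noindent
\textbf{Step 3.} By (\ref{refined}), (\ref{remainder}) and (\ref{orders}), there is a constant $C'$, independent of $(l,\tau,\delta)$, such that
\[
\limsup_{n\to\infty}\frac{\E(\ell(\widehat m))}{\E(\ell^*)}\le1+64\delta+\frac{C'}\delta\big(\tau^{1/2}+\tau^{\bH}+\E(\|Q_lp_{-\tau,0}\|^2)\big).
\]
For fixed $\tau$, the last expectation tends to $0$ as $l\to\infty$, by Lemma \ref{density}(1) and dominated convergence. Let $l\to\infty$, then $\tau\to0$, then $\delta\to0$. Since $\ell(\widehat m)\ge\ell^*$, the proof is complete.
\end{proof}

\begin{example}
Let $d=1$ and $b(x)=-\theta x$ with $\theta>0$. Then $f$ is the centered Gaussian density with variance $\sigma^2\theta^{-2H}H\Gamma(2H)$. Take $I=\R$, the Hermite functions and $M=n$. Unless this variance equals $1$, $f$ is not a polynomial multiple of $e^{-x^2/2}$. Theorem \ref{optimality} then applies, for every $H\in(0,1)$ and every sequence $\Delta_n\le1$ with $n\Delta_n\to\infty$.
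\end{example}

\noindent
\textbf{Remark.} Theorems \ref{oracle} and \ref{optimality} compare $\widehat f_{\widehat m}$ with the estimators $\widehat f_m$. They make no claim about estimators of another form, such as those which exploit a parametric model for $b$.

\end{document}
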